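# An exact criterion for scaling up planar triangulated formations with mixed distance and bearing sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formation may stay stable after every merging step while its errors grow exponentially with its size. We consider planar single-integrator agents, each controlling either distances or bearings. The formation is grown by attaching each newcomer to both ends of an existing link, with uniform bounds on link lengths, angles and degrees. Firstly, we show that an unobserved error is multiplied by a cotangent whenever the sensor type changes, which leads to a locally computable index. Secondly, we prove that a bounded index is necessary and sufficient for scalability. This means steady-state accuracy and local nonlinear string stability with size-independent constants, and a settling time linear in the depth. A memoryless law with $2n-2$ links achieves it. Thirdly, we prove that uniformly dense swarms in increasingly thick regions can be made scalable with a bounded sensing range exactly when their single-type patches have bounded radius.

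## I. Introduction

Distributed formation control steers a team of robots to a shape defined by local constraints, such as distances or bearings [2]. For a large team, local exponential stability says little. The region of attraction may shrink as agents are added, and small sensor errors or slow maneuvers may be amplified from one agent to the next.

Heterogeneous sensing, in which each agent controls only distances or only bearings, was analyzed for two and three agents in [3]. Chen, Jayawardhana and Garcia de Marina [1] asked how such formations can be scaled up. They proposed to merge one agent at a time, and showed in particular that a newcomer which unilaterally follows two agents preserves local exponential stability. Their analysis gives no estimate that is uniform in the number of agents. We shall see that some formations built in this way amplify errors exponentially, whichever control law is used.

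Related work studies rigidity under mixed constraints [4], [5], the stability of directed formations [6], [7], and the effect of inconsistent or noisy measurements [8], [9], in each case for a given framework. Error growth with size is well understood for estimation from full relative positions [10]. Uniform dynamic estimates are the subject of string, mesh and leader-to-formation stability [11]–[14]. The usual sufficient condition there is a gain below one between consecutive subsystems, as in [14, Theorem 2]. It does not apply directly here, because an agent corrects only one component of each relative position and passes the other one on.

This paper determines when unilateral merging can be continued indefinitely without loss of performance. We treat planar triangulated formations with uniformly bounded link lengths, angles and degrees, and we measure errors along the links. The results are as follows.

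1. An explicit sum of products of cotangents, the *index*, equals the best attainable steady-state error gain up to a constant factor.
2. For formations of index at most $\Gamma$, a memoryless law gives a region of attraction and a string stability gain controlled by a polynomial in $\Gamma$, whatever the number of agents. Merging requires no retuning. Hence a family is scalable if and only if its index is bounded (Theorem IV.7 and Corollary IV.8).
3. Uniformly dense swarms in increasingly thick regions admit scalable sensing graphs of bounded range if and only if both sensor types occur within a bounded distance of every point (Theorem IV.9 and Corollary IV.10). The necessity holds for arbitrary connected sensing graphs.

In this model, therefore, mixing the sensors is what makes scaling possible.

Several ingredients are borrowed. The law adapts the time-headway policy of vehicle platoons [15], and triangulated formations appear in [16]. Cotangent factors are familiar from error propagation in geodetic triangulation. The lower bound for single-type patches uses John's logarithmic twist [17]. The stability proof is modeled on estimates for small perturbations of a scalar heat equation [19], [20], and it uses Stein's method for weighted singular integrals [18]. The estimates that we need are proved below.

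Section II formulates the problem. Section III studies static error propagation. Section IV presents the control law and the main theorems. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notations

We identify the plane with $\mathbb C$ and write $\iota=\sqrt{-1}$. Linear maps of the plane are real-linear. An integer $L\ge2$ will bound the local geometry. The letter $K$ denotes constants depending only on $L$, and $a\lesssim b$ means $a\le Kb$.

### B. Distance and bearing agents

A formation consists of a connected directed graph on agents $0,\dots,n-1$, a target configuration $p^*$, and a type $\kappa_i$ for each agent. We set $\kappa_i=1$ for a distance agent and $\kappa_i=\iota$ for a bearing agent. The dynamics are $\dot p_i=u_i$. A link $e=(i,j)$ means that its *owner* $i$ senses $j$. Put
$$x_i=p_i-p_i^*,\qquad z_e=p_j-p_i,\qquad y_e=z_e-z_e^*=x_j-x_i,\qquad |y|_\infty=\max_e|y_e|.$$
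The *reading* of $e$, with sensor error $\nu_e$, is
$$m_e=F_e(y_e)+\nu_e,\qquad F_e(y)=\operatorname{Re}\big[\bar\kappa_i\log(1+y/z_e^*)\big].$$
Thus $F_e$ is the logarithmic distance error or the bearing angle error. Its derivative at zero is $N_ey=\operatorname{Re}(\bar\kappa_iy/z_e^*)$, whose kernel is spanned by $b_e=\iota\kappa_iz_e^*$.

As in [1], bearing agents share a compass. A distance agent measures $z_e$ in its own right-handed frame, whose orientation is unknown.

### C. Triangulated formations

Start with two *seeds* $0,1$ of different types and the links $(1,0),(0,1)$. Each further agent $i$ chooses an existing link $(j,k)\ne(0,1)$ as its *base*. It adds the *first link* $(i,j)$ and the *second link* $(i,k)$. We also call $(j,k)$ the base of these two links. This is the unilateral merging of [1] onto linked pairs. The result is a *triangulated formation*, and it has $2n-2$ links. Whenever $i\ge2$ is under discussion, $(j,k)$ denotes its base.

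The formation is *$L$-regular* if all target link lengths lie in $[1,L]$, all angles of the triangles $p_i^*p_j^*p_k^*$ are at least $1/L$, and each agent is sensed by at most $L$ others.

Define depths by $h_0=0$, $h_1=1$, $h_i=h_j+1$, and let $H=\max_i h_i$. We regard $(1,0)$ as a first link. The base of a second link has the same head and spans one level less. Repeating this observation and using the degree bound gives
$$1\le h_i-h_k\le L\quad\text{for every link }(i,k)\ne(0,1).\tag{1}$$

Following first links from an agent down to $0$ gives its *line*, which contains one agent at each depth up to its own. By induction, agents on a line sense only agents on that line. A line is therefore itself a triangulated formation.

### D. Problem formulation

The seeds may receive velocity commands $c_0(t),c_1(t)$. A *control law* is any rule, possibly dynamic or centralized, that keeps all agents at rest as long as all readings and commands are zero. The gradient laws of [1] have this property.

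**Definition II.1.** A family of triangulated formations with control laws is *scalable* if one constant $M$ has the following properties for every member.

- **(S1) Accuracy.** Every configuration with $|y|_\infty\le1/M$ that is at rest under zero commands and constant errors $|\nu_e|\le\varepsilon$ satisfies $|y|_\infty\le M\varepsilon$.
- **(S2) String stability.** If $\nu=0$, and $|y(0)|_\infty$ and the commands are bounded by $\delta\le1/M$, then all link errors and speeds stay below $M\delta$.
- **(S3) Settling.** If, in addition, the commands vanish, then $|y(t)|_\infty\le\delta\exp(MH-t/M)$.

Property (S1) makes sense on any graph. We address three questions.

- **Q1.** How do geometry and sensor types limit the attainable accuracy?
- **Q2.** Which triangulated formations are scalable, and under which local law?
- **Q3.** For which positions and sensor types does a scalable sensing graph exist?

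## III. Error Propagation under Heterogeneous Sensing

### A. The index of a formation

**Definition III.1.** Let $e$ be a link of agent $i\ge2$ with base $f=(j,k)$. Let $\theta_e$ be the angle opposite $e$ in the triangle $p_i^*p_j^*p_k^*$. Set
$$\gamma_e=\begin{cases}1,&\kappa_i=\kappa_j,\\ |\cot\theta_e|,&\kappa_i\ne\kappa_j,\end{cases}\qquad \Gamma_e=1+\gamma_e\Gamma_f,\qquad\Gamma_{10}=1.$$
The *index* of the formation is $\Gamma_{\max}=\max_e\Gamma_e$.

A newcomer can compute its two values from its own triangle, the type of $j$ and the number $\Gamma_f$. A *chain* is a sequence of links $e_0,\dots,e_q$ in which each link is the base of the preceding one.

**Lemma III.2.** *In an $L$-regular triangulated formation, let $i\ge2$ have base $f=(j,k)$. For $g\in\mathbb C$ and $w=(w_{ij},w_{ik})\in\mathbb R^2$, the equations*
$$a_{ik}-a_{ij}=g,\qquad N_{ij}a_{ij}=w_{ij},\qquad N_{ik}a_{ik}=w_{ik}$$
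*have a unique solution $a_e=A_eg+B_iw$, where $A_e$ and $B_i$ are linear maps of norm $\lesssim1$. The range of $A_e$ lies in $\mathbb Rb_e$, and $A_eb_f=\pm\gamma_eb_e$. If $\Gamma_{\max}\le\Gamma$, then along every chain with $q\ge1$,*
$$\|A_{e_0}\cdots A_{e_{q-1}}\|\lesssim\gamma_{e_0}\cdots\gamma_{e_{q-2}}\lesssim\Gamma\exp(-q/\Gamma).\tag{2}$$

*Proof.* By regularity, $y\mapsto(N_{ij}y,N_{ik}y)$ has an inverse $B_i$ of norm $\lesssim1$. The solution is then given by $A_{ik}g=B_i(N_{ij}g,0)$ and $A_{ij}g=-B_i(0,N_{ik}g)$. In particular, $N_eA_e=0$.

If $\kappa_i=\kappa_j$, then $b_{ik}-b_{ij}=b_f$, so $A_eb_f=b_e$. Otherwise $\kappa_j=\pm\iota\kappa_i$. Writing $A_{ik}b_f=\alpha b_{ik}$ and $A_{ij}b_f=\alpha'b_{ij}$, we obtain
$$\alpha z_{ik}^*-\alpha'z_{ij}^*=\pm\iota z_f^*.$$
Multiply by $\overline{z_{ij}^*}$, take imaginary parts, and use $z_{ik}^*=z_{ij}^*+z_f^*$. This gives
$$\alpha\operatorname{Im}(\overline{z_{ij}^*}z_f^*)=\pm\operatorname{Re}(\overline{z_{ij}^*}z_f^*),$$
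so $|\alpha|=|\cot\theta_{ik}|$. Multiplying by $\overline{z_{ik}^*}$ instead gives $|\alpha'|=|\cot\theta_{ij}|$.

The first inequality in (2) follows because $A_{e_{q-1}}$ maps into $\mathbb Rb_{e_{q-1}}$. For the second, multiply the inequalities
$$\gamma_{e_l}=\frac{\Gamma_{e_l}-1}{\Gamma_{e_{l+1}}}\le\Big(1-\frac1\Gamma\Big)\frac{\Gamma_{e_l}}{\Gamma_{e_{l+1}}}.\qquad\square$$

For any formation, define the *static gain*
$$\chi=\sup\{|y|_\infty:\ x\in\mathbb C^n,\ |N_ey_e|\le1\text{ for all }e\}.$$

**Proposition III.3.** *Every $L$-regular triangulated formation satisfies $\Gamma_{\max}/L\le\chi\lesssim\Gamma_{\max}$.*

*Proof.* Since $y_{ik}-y_{ij}=y_{jk}$, Lemma III.2 gives
$$y_e=A_ey_f+B_iw_i,\qquad w_i=(N_{ij}y_{ij},N_{ik}y_{ik}).\tag{3}$$
The vector $y_{10}$ and the pairs $w_i$ can be prescribed freely. The two seeds together read both components of $y_{10}$, so $|y_{10}|\lesssim1$ in the definition of $\chi$. Iterating (3) and using the first inequality of (2) yields $|y_e|\lesssim1+\Gamma_e$.

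Conversely, fix a chain $e_0,\dots,e_q=(1,0)$ and take $y_{10}=b_{10}$. For the owner $i$ of $e_l$, $l<q$, let $w_i$ be $0$ on $e_l$ and $\pm1$ on its other link. Take $w_i=0$ for all remaining agents. For the owner of $e_l$, the vector $B_iw_i$ is a real multiple of $b_{e_l}$ of length at least one. Hence $y_{e_l}=\sigma_lb_{e_l}$ with $\sigma_l$ real, and the signs can be chosen successively so that
$$|\sigma_l|\ge\gamma_{e_l}|\sigma_{l+1}|+1/L.$$
It follows that $|y_{e_0}|\ge\Gamma_{e_0}/L$. $\square$

### B. Limits on every control law

**Proposition III.4.** *Consider a formation on any connected graph with target link lengths in $[1,L]$.*

1. *If some control law satisfies (S1) with constant $M$, then $\chi\le M$.*
2. *If some agent has no agent of the other type at distance less than $\lambda$, where $\lambda\ge2L$, then $\chi\ge\log(\lambda/L-1)$.*

*Proof.* For the first claim, let $|N_ey_e|\le1$ for all $e$. At $p^*+\sigma x$, the errors $\nu_e=-F_e(\sigma y_e)$ make every reading zero, so this configuration is at rest. Since $|\nu_e|\le\sigma+O(\sigma^2)$, letting $\sigma\downarrow0$ in (S1) gives $|y|_\infty\le M$.

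For the second, place the given agent at the origin and call its type $\kappa$. Set
$$x_i=\iota\kappa\,p_i^*\,\psi(|p_i^*|),\qquad\psi(r)=\max\Big\{0,\ \log\frac{\lambda-L}{\max\{r,L\}}\Big\}.$$
If $y_e\ne0$, both ends of $e$ are at distance less than $\lambda$ from the origin, so its owner has type $\kappa$. Let these ends be $p,p'$ with $|p|\le|p'|$. Then
$$\pm y_e=\iota\kappa(p'-p)\psi(|p'|)+\iota\kappa p\big(\psi(|p'|)-\psi(|p|)\big).$$
The first term lies in $\ker N_e$. The second has modulus at most $|p'-p|$, because $|\psi'(r)|\le1/r$. Thus $|N_ey_e|\le1$ on every link. On a link incident to the origin, $|y_e|\ge\log(\lambda/L-1)$. $\square$

## IV. Scalable Formation Control and Merging

In Sections IV-A to IV-C, the formation is triangulated and $L$-regular, with $\Gamma_{\max}\le\Gamma$. The law has one parameter $\mu\in(0,1/L]$, and constants implied by $\lesssim$ do not depend on it. The letter $C$ denotes constants of the form $K(\Gamma/\mu)^K$, which may increase from line to line. Lemma IV.5 fixes $\mu=1/(K_0\Gamma^3)$, after which $C$ is polynomial in $\Gamma$.

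### A. Distributed control law

Define
$$T_h=\lceil h/L\rceil+\mu h,\qquad\tau_{ik}=T_{h_i}-T_{h_k}\quad\text{for each link }(i,k)\ne(0,1).$$
By (1), the term $\lceil h/L\rceil$ changes by zero or one along a link. In the first case $\mu\le\tau_e\le L\mu$. In the second case $1\le\tau_e\le2$, and we call the link *slow*. In each triangle, at most one of $(i,j)$ and $(j,k)$ is slow. Consequently,
$$\tau_{ik}=\tau_{ij}+\tau_{jk},\qquad\tau_{ij}\tau_{jk}\lesssim\mu.\tag{4}$$

Agent $i\ge2$ computes the solution $v_i$ near zero of
$$F_{ij}(\tau_{ij}v_i)=m_{ij},\qquad F_{ik}(\tau_{ik}v_i)=m_{ik},\tag{5}$$
which amounts to intersecting two lines or two circles. It applies
$$u_i=v_i\quad\text{(bearing)},\qquad u_i=\frac{v_i}{z_{ij}^*+\tau_{ij}v_i}\,z_{ij}\quad\text{(distance)}.\tag{6}$$
The second formula is a computed complex number times a measured vector, so it needs no compass. A seed $i$ with link $e$ applies
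$$u_i=\iota m_ez_e^*+c_i\quad\text{(bearing)},\qquad u_i=m_ez_e+c_i\quad\text{(distance)}.\tag{7}$$

The map $v\mapsto(F_e(\tau_ev)/\tau_e)_{e=(i,j),(i,k)}$ has derivative $B_i^{-1}$ at zero, and its second derivatives are $\lesssim1$ on $|v|\le1/4$. By the inverse function theorem, (5) has a smooth solution for $|m_e|\le\mu/K$, with $|v_i|\lesssim\max_e|m_e|/\mu$. The first and second derivatives of the law are at most $C$ there.

The design has two purposes. By the first relation in (4), the motion $x_i=V(t-T_{h_i})$ solves the follower equations exactly for every small constant velocity $V$. Disturbances in all directions therefore travel at the same speed. By the second relation, the two routes from $k$ to $i$ respond almost identically to accelerations.

We measure the departure from such motions by the *defects*
$$r_e=y_e-\tau_e\dot x_i,\qquad\text{where $i$ owns }e\ne(0,1).\tag{8}$$

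### B. Estimates along a line

In this subsection the formation is a single line, labeled by depth as $0,\dots,H$. We write $\tau_h$ and $r_h$ for the quantities on the first link $(h,h-1)$.

Let $s$ denote time differentiation. We use the filters
$$\zeta_e=(1+\tau_es)^{-1},\qquad\zeta_h=(1+\tau_hs)^{-1},\qquad\zeta=(1+s)^{-1},$$
all with zero initial state. They are convolutions with exponential probability densities, so they commute with each other and with constant linear maps. They satisfy
$$s\zeta_e=\frac{1-\zeta_e}{\tau_e},\qquad s\zeta=1-\zeta,\qquad(1+s)\zeta_e=\frac1{\tau_e}+\Big(1-\frac1{\tau_e}\Big)\zeta_e.\tag{9}$$
Put $Z_{h,l}=\zeta_h\cdots\zeta_{l+1}$ and $Z_{h,h}=1$. For $h>l$, the symbol $Z_{h,l}(u)$ also denotes the convolution kernel, and primes denote its derivatives on $u>0$.

Fix $t_0>0$. Give $\mathcal D=\{0,\dots,H\}\times[0,t_0]$ the product of counting and Lebesgue measure. For $P=(h,t)$ and $Q=(l,t')$, define a metric and a bracket by
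$$d(P,Q)=|h-l|^{1/2}+|(t-T_h)-(t'-T_l)|,\qquad\langle P,Q\rangle=1+d(P,Q).$$
We shall estimate the error at $P_0=(H,t_0)$ using
$$\omega(P)=\langle P_0,P\rangle^{-1},\qquad\|f\|^2=\int_{\mathcal D}\omega^2|f|^2,\qquad R=(1+\min\{H,t_0\})^{1/2}.$$
For a family indexed by links, each link contributes at the depth of its owner. The boundary $\partial$ consists of $\{0\}\times[0,t_0]$ with Lebesgue measure and $\{1,\dots,H\}\times\{0\}$ with counting measure. Finally, let $\beta(h,t)=(1+h)^{-1/2}+(1+t)^{-1/2}$, so that $\beta(P_0)\le2/R$.

**Lemma IV.1.**

1. *We have*
$$\|1\|^2\lesssim R,\quad\int_0^{t_0}\omega(1,t)^2dt\lesssim\frac1R,\quad\int_\partial\langle P,Q\rangle^{-2}dQ\lesssim\beta(P),\quad\int_{\mathcal D}\omega^2\beta\lesssim1.$$
2. *Let $0\le q'\le q$. Suppose each $g_h$ is zero or is obtained from $f_{h-q'}$ by at most $q$ filters, which may depend on $h$. Then $\|g\|\lesssim(1+q)\|f\|$.*
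3. *The kernel $\omega(P)\langle P,Q\rangle^{-2}$ defines an operator of norm $\lesssim1$ on the unweighted space $L^2(\mathcal D)$.*

*Proof.* With $P=(h,t)$, we have
$$\int\langle P,(l,t')\rangle^{-2}dt'\lesssim(1+|h-l|)^{-1/2},\qquad\sum_l\langle P,(l,t')\rangle^{-2}\lesssim(1+|t-t'|)^{-1/2}.$$
The first bound is a direct integration. For the second, note that $|t-t'|\le d+2d^2$, so
$$\langle P,(l,t')\rangle\gtrsim(1+|t-t'|)^{1/2}+|T_l+t-T_h-t'|,$$
and that a unit interval contains $\lesssim1$ of the numbers $T_l$. These two bounds give part 1. For its last assertion, use $\sum_{h=0}^H(1+h)^{-1/2}(1+H-h)^{-1/2}\lesssim1$ and the analogous integral in $t$.

A product of at most $q$ filters is convolution with a probability measure on $[0,\infty)$ of mean at most $2q$. The triangle inequality gives $\omega(h,t)\le(1+3q+u)\,\omega(h-q',t-u)$. Minkowski's inequality proves part 2.

For part 3, the set $\{Q:\langle P,Q\rangle\le D\}$ has measure $\lesssim D^3$. This implies
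$$\int_{\mathcal D}\langle P,Q\rangle^{-2}\omega(Q)^a\,dQ\lesssim\omega(P)^{a-1},\qquad a\in\{3/2,5/2\}.$$
Indeed, put $D=\langle P_0,P\rangle$ and split the domain into $\langle P,Q\rangle\le D/2$, $\langle P_0,Q\rangle>2D$, and the remainder. Summation over dyadic shells bounds each part by $KD^{1-a}$. The two values of $a$ give the two hypotheses of Schur's test with test function $\omega^{3/2}$. $\square$

We shall also use the following consequence of the triangle inequality:
$$|\omega(P)-\omega(Q)|\le\langle P,Q\rangle\,\omega(P)\omega(Q).\tag{10}$$

**Lemma IV.2.** *Let $P=(h,t)$ and $Q=(l,t')$, with $h>l$ and $t>t'$. Then $|Z'_{h,l}(t-t')|\le C\langle P,Q\rangle^{-2}$. If $h-l\ge10L$, then also $|Z''_{h,l}(t-t')|\lesssim\langle P,Q\rangle^{-3}$.*

*Proof.* Let $q=h-l\ge10L$. The Fourier transform of the kernel, centered at its mean $T_h-T_l$, is
$$\phi(\xi)=\prod_{l<m\le h}\frac{\exp(\iota\tau_m\xi)}{1+\iota\tau_m\xi}.$$
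At least $\lfloor q/L\rfloor\ge10$ of these links are slow. By Bernoulli's inequality,
$$|\phi(\xi)|\le(1+\xi^2)^{-\lfloor q/L\rfloor/2}\lesssim(1+\sqrt q|\xi|)^{-10}.\tag{11}$$
The function $\phi'/\phi=-\sum_m\tau_m^2\xi/(1+\iota\tau_m\xi)$ is bounded by $4q|\xi|$, and its first two derivatives are $\lesssim q$. Hence
$$|\phi^{(b)}(\xi)|\lesssim q^{b/2}(1+\sqrt q|\xi|)^{b-10},\qquad 0\le b\le3.$$
For $a=1,2$, it follows that $\int|\xi^a\phi|\lesssim q^{-(a+1)/2}$ and $\int|\partial_\xi^{a+1}(\xi^a\phi)|\lesssim1$. Fourier inversion gives
$$|Z^{(a)}_{h,l}(u)|\lesssim\big(\sqrt q+|u-T_h+T_l|\big)^{-a-1},$$
which proves both claims for $q\ge10L$.

Now let $q<10L$. After multiplication by $\exp(u/4)$, each filter kernel has supremum at most $1/\mu$ and integral at most $2$. Thus $Z_{h,l}(u)\le C\exp(-u/4)$. For $u>0$,
$$\tau_hZ'_{h,l}=Z_{h-1,l}-Z_{h,l},\tag{12}$$
where the first term is absent if $q=1$. So $|Z'_{h,l}(u)|\le C\exp(-u/4)$, which suffices. $\square$

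The constant in the next lemma is independent of $\mu$, $H$ and $t_0$. Summing absolute values of the kernels would lose a factor $\log H$.

**Lemma IV.3.** *If $X_0=0$ and $X_h=\zeta_hX_{h-1}+f_h$ for $h\ge1$, then $\|(1-\zeta)^2X\|\lesssim\|f\|$.*

*Proof.* We have $X_h=\sum_{l=1}^hZ_{h,l}f_l$. Lemma IV.1(2) bounds the terms with $h-l<10L$. Since $(1-\zeta)^2=\zeta^2s^2$, it remains to bound
$$(Sf)_h=\sum_{1\le l\le h-10L}Z''_{h,l}*f_l.$$
Extend $f$ by zero and take the Fourier transform in time. By (11), the absolute row and column sums of the resulting matrix are at most
$$\sum_{q\ge10L}\xi^2(1+\xi^2)^{-\lfloor q/L\rfloor/2}=\frac{L\xi^2(1+\xi^2)^{-5}}{1-(1+\xi^2)^{-1/2}}\lesssim1.$$
By Plancherel's theorem, $S$ has norm $\lesssim1$ on $L^2(\mathcal D)$. By (10) and Lemma IV.2,
$$|\omega Sf-S(\omega f)|(P)\lesssim\int_{\mathcal D}\omega(P)\langle P,Q\rangle^{-2}\,|\omega f|(Q)\,dQ.$$
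Lemma IV.1(3) completes the proof. $\square$

Initial errors and seed motion are handled by comparison with a chain that senses full relative positions.

**Lemma IV.4.** *Let $\hat x_0$ be Lipschitz with $|\dot{\hat x}_0|\le\delta$. For $h\ge1$, let $\tau_h\dot{\hat x}_h=\hat x_{h-1}-\hat x_h$ and $|\hat x_{h-1}(0)-\hat x_h(0)|\le\delta$. Then $|\hat x_{h-1}-\hat x_h|\le C\delta$ at all times, and the defects of $\hat x$ satisfy $\|\hat r\|\le C\delta R^{-1/2}$.*

*Proof.* Put $\hat v_h=\dot{\hat x}_h$ and $g_h=\hat v_{h-1}-\hat v_h$. Then
$$\tau_h\dot{\hat v}_h=\hat v_{h-1}-\hat v_h.\tag{13}$$
The boundary data $\sigma=\hat v|_\partial$ are bounded by $\delta/\mu$. By induction on $h$, so is $\hat v$. This proves the first claim.

On a link $(i,k)$ we have $\hat r_{ik}=\sum_{k<l\le i}\tau_l(\hat v_l-\hat v_i)$. Hence $\|\hat r\|\lesssim\|g\|$, by (1) and Lemma IV.1(2). The contribution of $g_1$ to $\|g\|$ is at most $C\delta R^{-1/2}$, by Lemma IV.1(1).

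Let $G$ be the linear map that takes boundary data for (13) to $(g_h)_{h\ge2}$. Summing and integrating the identity
$$\tau_h\tfrac{d}{dt}|\hat v_h|^2=|\hat v_{h-1}|^2-|\hat v_h|^2-|g_h|^2$$
shows that $G:L^2(\partial)\to L^2(\mathcal D)$ has norm at most $\sqrt2$. The solution of (13) is
$$\hat v_h(t)=(Z_{h,0}*\hat v_0)(t)+\sum_{l=1}^h\tau_lZ_{h,l-1}(t)\hat v_l(0).$$
Now $g_h=\tau_h\dot{\hat v}_h$, and $Z_{h,0}(0^+)=0$ for $h\ge2$. So the kernel of $G$ is bounded by $C\langle P,Q\rangle^{-2}$, by Lemma IV.2. Here we used that changing $l$ by one changes the bracket by a bounded factor.

By (10), the Cauchy–Schwarz inequality and Lemma IV.1(1),
$$|\omega G\sigma-G(\omega\sigma)|(P)\le C\delta\,\omega(P)\int_\partial\frac{\omega(Q)}{\langle P,Q\rangle}\,dQ\le C\delta R^{-1/2}\omega(P)\beta(P)^{1/2}.$$
Both the right-hand side and $G(\omega\sigma)$ have $L^2(\mathcal D)$ norm at most $C\delta R^{-1/2}$, again by Lemma IV.1(1). $\square$

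The index now enters. The next lemma bounds the whole defect by its sensed component.

**Lemma IV.5.** *There is $K_0\ge L$, depending only on $L$, such that the following holds for $\mu=1/(K_0\Gamma^3)$. Let $x$ be Lipschitz, with $x_0\equiv0$ and $x(0)=0$. Put $w_{10}=r_{10}$, and $w_e=N_er_e$ on the links of agents $i\ge2$. Then $\|r\|\le C\|w\|$.*

*Proof.* For a link $e=(i,l)$, let $a_e=\zeta_er_e=\zeta_ex_l-x_i$. By (4), each triangle satisfies
$$a_{ik}-a_{ij}=\zeta_{ij}a_{jk}+E_ix_k,$$
where
$$E_i=\zeta_{ik}-\zeta_{ij}\zeta_{jk}=\tau_{ij}\tau_{jk}\,s^2\zeta_{ij}\zeta_{jk}\zeta_{ik}.\tag{14}$$
For both links $e$ of agent $i$, Lemma III.2 gives
$$a_e=A_e(\zeta_{ij}a_{jk}+E_ix_k)+B_i(\zeta_{ij}w_{ij},\zeta_{ik}w_{ik}).\tag{15}$$
Also $a_{10}=\zeta_1w_{10}$. Write $Ex$ for the family $(E_ix_k)_{i\ge2}$.

*Step 1: iteration along chains.* When (15) is iterated, a source located $q$ levels earlier passes through $q$ filters and $q$ maps $A_e$. By (2) and Lemma IV.1(2),
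$$\|a\|\lesssim\sum_{q\ge0}(1+q)\Gamma\exp(-q/\Gamma)\,(\|Ex\|+\|w\|)\lesssim\Gamma^3(\|Ex\|+\|w\|).\tag{16}$$

*Step 2: smallness of $Ex$.* We have $x_0=0$, $x_1=-\zeta_1w_{10}$, and
$$x_i=B_i\big(\zeta_{ij}(N_{ij}x_j-w_{ij}),\ \zeta_{ik}(N_{ik}x_k-w_{ik})\big),\qquad i\ge2.$$
Starting from any $x_k$, substitute these formulas repeatedly. Stop each branch when it ends in a $w$-term or in $x_0$, or when it has crossed two slow links. This takes at most $2L$ substitutions per branch.

Thus $x_k$ is a sum of $\lesssim1$ terms. Each consists of a map of norm $\lesssim1$ and $\lesssim1$ filters, applied to some $w_e$ or $x_l$ located $\lesssim1$ levels earlier. Every $x_l$-term contains two slow filters. By (9), a slow filter is $\zeta$ times a convex combination of itself and the identity.

Apply the first form of (14) to the $w$-terms and the second form to the $x_l$-terms. Since $s^2\zeta^2=(1-\zeta)^2$ and $\tau_{ij}\tau_{jk}\lesssim\mu$, we obtain
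$$\|Ex\|\lesssim\mu\|(1-\zeta)^2x\|+\|w\|.\tag{17}$$

*Step 3: absorption.* On first links, $x_h=\zeta_hx_{h-1}-a_{(h,h-1)}$. Lemma IV.3 gives $\|(1-\zeta)^2x\|\lesssim\|a\|$. With (16) and (17), this yields
$$\|a\|\le K\Gamma^3(\mu\|a\|+\|w\|).$$
All norms are finite. Taking $K_0\ge2K$, we conclude that
$$\|a\|+\|(1-\zeta)^2x\|\le C\|w\|.\tag{18}$$

*Step 4: removing the filter.* Since $r_e=a_e+\tau_e\dot a_e$, it remains to differentiate (15). Each $s\zeta_e$ has norm at most $C$, by (9). Moreover,
$$sE_i=\tau_{ij}\tau_{jk}\,[s\zeta_{ik}]\,[(1+s)\zeta_{ij}]\,[(1+s)\zeta_{jk}]\,(1-\zeta)^2,$$
and each bracket has norm at most $C$. Therefore (18) gives $\|\dot a\|\le C\|w\|$. $\square$

From now on, $\mu=1/(K_0\Gamma^3)$.

**Proposition IV.6.** *There is $\rho\ge1/C$ with the following property. Let $x$ be a Lipschitz motion of a line on $[0,t_0]$, with $|y(0)|_\infty\le\delta$. Suppose that, almost everywhere, $|y_{10}|,|\dot x_0|,|\dot x_1|\le\delta$ and*
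$$|N_er_e|\le\rho\,(|r_{ij}|+|r_{ik}|)+\varepsilon\tag{19}$$
*for both links $e$ of every agent $i\ge2$. Then*
$$|x_{H-1}(t_0)-x_H(t_0)|\le C(\delta+\varepsilon\sqrt H).$$

*Proof.* Define $\hat x$ as in Lemma IV.4, with $\hat x_0=x_0$ and $\hat x(0)=x(0)$. Its defects vanish on first links. The difference $\tilde x=x-\hat x$ has defects $r-\hat r$ and satisfies the hypotheses of Lemma IV.5. Since $|r_{10}|\le3\delta$, Lemmas IV.1, IV.4 and IV.5 give
$$\|r\|\le C\big(\rho\|r\|+\varepsilon R^{1/2}+\delta R^{-1/2}\big).$$
Choose $\rho=1/(2C)$ with this $C$, and absorb the first term.

Next, $\tilde x_h=-\sum_{l=1}^hZ_{h,l-1}r_l$. By (12),
$$\tilde x_{H-1}(t_0)-\tilde x_H(t_0)=-\tau_H\sum_{l=1}^H\int_0^{t_0}Z'_{H,l-1}(t_0-t)\,r_l(t)\,dt.$$
By Lemma IV.2, the modulus of this expression is at most
$$C\int_{\mathcal D}\omega^2|r|\le C\|1\|\,\|r\|\le C(\delta+\varepsilon R).$$
Finally, $R\le\sqrt{2H}$ and $|\hat x_{H-1}-\hat x_H|\le C\delta$. $\square$

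### C. Merging an arbitrary number of agents

**Theorem IV.7.** *For every $L$ there are $K_0,K_1$ with the following property. Let $\Gamma\ge1$, $\mu=1/(K_0\Gamma^3)$ and $C_*=K_1\Gamma^{K_1}$. Apply the law (5)–(7) to any $L$-regular triangulated formation of index at most $\Gamma$, with any number of agents and any depth $H$.*

*(a) Let the commands and sensor errors be measurable, with $|c_i(t)|\le\delta$ and $|\nu_e(t)|\le\varepsilon$, and let $|y(0)|_\infty\le\delta$. If $\delta+\varepsilon\sqrt H\le1/C_*$, then the solution exists for all $t\ge0$, and*
$$|y(t)|_\infty+\max_i|u_i(t)|\le C_*(\delta+\varepsilon\sqrt H).$$

*(b) Let the commands vanish and let $\nu$ be constant, with $|\nu_e|\le\varepsilon\le1/C_*$. Then there is a rest configuration whose link errors satisfy $|\bar y|_\infty\le K_1\Gamma\varepsilon$. It is locally exponentially stable modulo translations. Every rest configuration with $|y|_\infty\le1/C_*$ is a translate of it.*

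*(c) Under the hypotheses of both (a) and (b),*
$$|y(t)-\bar y|_\infty\le(\delta+\varepsilon)\,C_*^H\exp(-t/8).$$

*Proof.* We work in the convex region $|y|_\infty,|\nu|_\infty\le\rho_0$. The radius $\rho_0$ is the reciprocal of a polynomial in $\Gamma$, small enough for the law to be defined and for the conditions below. The constant $C_*$ is chosen afterwards.

*(a)* Put $\eta=y_{10}/z_{10}^*=y_{01}/z_{01}^*$. Let $m_{\rm d},m_{\rm b}$ be the readings of the distance seed and the bearing seed. By (7),
$$\dot\eta=-(1+\eta)m_{\rm d}-\iota m_{\rm b}+\frac{c_0-c_1}{z_{10}^*}=-\eta+O(|\eta|^2+\delta+\varepsilon).\tag{20}$$
Thus $|y_{10}|,|u_0|,|u_1|\lesssim\delta+\varepsilon$ while the solution stays in the region.

For $i\ge2$ we have $|v_i|\le C\rho_0$. Set $r'_e=y_e-\tau_ev_i$ on its two links. Equation (5) reads $F_e(y_e)-F_e(\tau_ev_i)=-\nu_e$, so the mean value theorem gives
$$|N_er'_e|\le C\rho_0|r'_e|+\varepsilon.$$
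For a bearing agent, $r_e=r'_e$. For a distance agent,
$$u_i-v_i=\frac{v_i\,r'_{ij}}{z_{ij}^*+\tau_{ij}v_i},\qquad\text{so}\qquad|r_e-r'_e|\le C\rho_0|r'_{ij}|.$$
For small $\rho_0$, this implies $|r'_{ij}|\le2|r_{ij}|$, and then (19) holds for both types.

Suppose the solution stays in the region on $[0,t_0]$. Apply Proposition IV.6 to the line of each agent, with $K(\delta+\varepsilon)$ in place of $\delta$. This bounds all first-link errors at time $t_0$. A second-link error is a sum of at most $L$ first-link errors. Hence
$$|y(t_0)|_\infty\le C(\delta+\varepsilon\sqrt H).$$
For large $C_*$, the right-hand side is below $\rho_0/2$, so the solution never leaves the region. The bound on the speeds follows from the Lipschitz bound on the law.

*(b)* A configuration in the region is at rest exactly when all readings vanish. The link errors form a real space of dimension $2n-2$. On this space, $F=(F_e)_e$ has derivative $N=(N_e)_e$ at zero. By Proposition III.3, $N$ is invertible, and its inverse has norm $\chi\lesssim\Gamma$ for the maximum norms. In the same norms, $DF(y)-N$ has norm $\lesssim|y|_\infty$.

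For small $\rho_0$, the map $y\mapsto y-N^{-1}(F(y)+\nu)$ therefore contracts distances by $1/2$ on $|y|_\infty\le\rho_0$. It preserves this ball when $\chi\varepsilon\le\rho_0/2$. Its unique fixed point satisfies $|\bar y|_\infty\le2\chi\varepsilon$.

At the target, the derivative of $u_i$ with respect to $x_i$ is
$$-B_i\operatorname{diag}(1/\tau_{ij},1/\tau_{ik})B_i^{-1},\qquad i\ge2.$$
It changes by at most $C\rho_0$ in the region. In the coordinates $B_i^{-1}x_i$, its symmetric part is therefore at most $-I/4$ throughout the region. Likewise, the Jacobian of (20) has symmetric part at most $-I/2$. Modulo translations, the full Jacobian is block triangular with these diagonal blocks, so it is Hurwitz.

*(c)* By the last paragraph, $\eta$ converges at rate $1/2$, and the seed speeds decay at that rate. Translate the rest configuration $\bar x$ so that $\bar x_0=\lim_{t\to\infty}x_0(t)$, and put $\Delta_i=x_i-\bar x_i$. Then
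$$|\Delta_0(t)|+|\Delta_1(t)|\le C(\delta+\varepsilon)\exp(-t/2),\qquad|\Delta_i(0)|\le C(1+h_i)(\delta+\varepsilon).$$
Since the region is convex, the Jacobian bounds give, almost everywhere,
$$\tfrac d{dt}|B_i^{-1}\Delta_i|\le-\tfrac14|B_i^{-1}\Delta_i|+C(|\Delta_j|+|\Delta_k|).$$
Induction on the depth yields $|\Delta_i(t)|\le(\delta+\varepsilon)C^{1+h_i}\exp(-t/8)$, which implies (c). $\square$

**Corollary IV.8.** *A family of $L$-regular triangulated formations can be made scalable by some control laws if and only if its indices are bounded. In that case the memoryless law (5)–(7), with a single value of $\mu$, makes it scalable.*

*Proof.* If (S1) holds, Propositions III.3 and III.4 give $\Gamma_{\max}\le LM$. Conversely, Theorem IV.7(b) gives (S1) with $M\ge C_*$, the case $\varepsilon>1/C_*$ being trivial. Parts (a) and (c), with $\varepsilon=0$, give (S2) and (S3). $\square$

This provides a merging rule. Fix $L$ and a budget $\Gamma$ in advance. Admit a newcomer whenever regularity is preserved and its two links satisfy $\Gamma_e\le\Gamma$. No existing agent changes its law, and $C_*$ stays the same.

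The factor $\sqrt H$ in part (a) also occurs with full relative-position sensing. In the chain $\dot x_h=x_{h-1}-x_h+\nu_h$, an error $q$ levels upstream reaches a link through the kernel $\frac d{dt}(t^q\exp(-t)/q!)$. Its $L^1$ norm is of order $(1+q)^{-1/2}$, and these norms sum to order $\sqrt H$.

### D. Choosing the sensing graph of a swarm

Now only the target positions and the types are given. A compact set $\Omega$ is *$W$-thick* if it is the closed $W$-neighborhood of a compact connected set. It is then also $W'$-thick for every $W'\le W$.

A *swarm* in $\Omega$ is a set of agents, including both types, whose targets lie in $\Omega$ and are at least one unit apart. Its *mixing radius* is the least $\ell$ such that every point of $\Omega$ is within distance $\ell$ of an agent of each type. Note that $\ell\ge1$.

**Theorem IV.9.** *Let a swarm have mixing radius $\ell$ in a $100\ell$-thick region. Its agents can be linked into a triangulated formation with link lengths at most $204\ell$ and index at most $134$. This formation is $L$-regular for $L=\lceil(409\ell)^2\rceil$.*

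*Proof.* Write $\Omega$ as the $100\ell$-neighborhood of a compact connected set $\Omega_0$. Tile the plane by closed equilateral triangles of side $100\ell$, and keep the tiles that meet $\Omega_0$. They lie in $\Omega$. They are connected through shared sides, because $\Omega_0$ is connected and all tiles through any of its points are kept. Choose a rooted spanning tree of this adjacency graph.

For each corner of each tile, take the disc of radius $\ell$ centered on the angle bisector at distance $3\ell$ from the corner. These discs lie inside their tiles and are pairwise disjoint. Each contains agents of both types, within $4\ell$ of its corner.

In the root tile, select seeds of different types from two discs, and attach an agent from the third disc. Then proceed along the tree. A new tile shares a side with its parent, and this side is represented by a link $(j,k)$. In the disc at the opposite corner of the new tile, select an agent whose type differs from that of $j$. Attach it with base $(j,k)$.

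Each tile is now represented by three mutually linked agents within $4\ell$ of its corners. The sides of this triangle have lengths in $[92\ell,108\ell]$. Its angles differ from $60^\circ$ by at most $2\arcsin(0.08)<10^\circ$. Choosing the third root agent to differ in type from seed $1$, we have $\gamma_e\le\cot50^\circ<6/7$ on all follower links so far. By induction, $\Gamma_e\le7$ on these links.

Every remaining agent is within $100\ell$ of a tile, hence within $204\ell$ of its three representatives. Their triangle has inradius at least $100\ell/(2\sqrt3)-4\ell>24\ell$. Every point of the plane is at least one inradius away from one of the three side lines. Attach the agent to such a side.

The new triangle has sides at most $204\ell$ and area at least $\frac12\cdot92\cdot24\,\ell^2$. The sine of each of its angles is therefore at least $2208/204^2>1/19$. Its two new links satisfy $\Gamma_e\le1+19\cdot7=134$.

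Finally, comparing areas shows that at most $(408\ell+1)^2$ agents lie within $204\ell$ of any agent. This gives the degree bound. $\square$

**Corollary IV.10.** *Consider a sequence of swarms in $W_q$-thick regions, with $W_q\to\infty$. Suppose that every point of every region is within a common distance $D$ of some agent. The following are equivalent.*

1. *The mixing radii are bounded.*
2. *All but finitely many swarms can be linked into a scalable family of $L$-regular triangulated formations, for a common $L$.*
3. *All but finitely many swarms admit connected sensing graphs of uniformly bounded range, with any number of links, and control laws that satisfy (S1) with a common constant.*

*Proof.* Theorem IV.9 and Corollary IV.8 show that 1 implies 2, and clearly 2 implies 3. Assume 3, with range $L$ and constant $M$. By Proposition III.4, each agent is within $L(1+\exp M)$ of an agent of the other type. The mixing radius is thus at most $D+L(1+\exp M)$. Each of the finitely many remaining swarms has a finite mixing radius. $\square$

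## V. Examples

### A. A rule on angles

Suppose that every angle of every triangle satisfies $|\cot\theta|\le\gamma<1$, that is, all angles stay uniformly above $45^\circ$. Suppose also that at most $q$ consecutive agents on any line share a type. Expanding the recursion for $\Gamma_e$ gives
$$\Gamma_{\max}\le\frac q{1-\gamma}.$$
For equilateral triangles and alternating types, $\Gamma_{\max}<2.37$ at every size. If instead all followers have the same type, then $\Gamma_{\max}\ge H-1$.

If the followers of an equilateral formation choose their types by independent fair coins, a union bound gives $q=O(\log n)$ with probability at least $1-1/n$. For fixed $L$, Theorem IV.7 then gives a radius of attraction that is at least an inverse power of $\log n$.

### B. Stable strips that cannot be scaled up

Fix $\alpha\in\mathbb R$. Place distance agents at $p^*_{2q}=q$ and bearing agents at $p^*_{2q+1}=q+\alpha+\iota$. Let each agent $i\ge2$ sense $i-1$ and $i-2$.

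Every finite strip is locally exponentially stable under the gradient law of [1]. The factors $\gamma_e$ on first links alternate between $|\alpha|$ and $|1-\alpha|$. By Corollary IV.8, the family of strips can be made scalable exactly when $|\alpha(1-\alpha)|<1$, that is, when
$$\frac{1-\sqrt5}2<\alpha<\frac{1+\sqrt5}2.$$
Outside the closure of this interval, the accuracy constant of every control law grows exponentially in $n$.

### C. The gradient law can fail at bounded index

Take $\alpha=-1/2$, so that the index is bounded, and regard the plane as $\mathbb R^2$. With unit gains, the law of [1] linearizes to $\dot x_i=\sum_e\Pi_ey_e$. The sum is over the links of $i$, and $\Pi_e$ is the orthogonal projection onto $(\ker N_e)^\perp$.

Let $\Phi(s)$ be the transfer matrix from $(x_{2q},x_{2q+1})$ to the next pair. The matrix $\Phi(0)$ fixes translations. By Lemma III.2, its other two eigenvalues have moduli $0$ and $3/4$.

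Consider a motion with common velocity $V$ and periodic link errors. Let $Y$ be the common error of the second links. The equations of the two types of agents read
$$V-(Y_1,0)\in\mathbb R(\alpha-1,1),\qquad V-(0,Y_2)\in\mathbb R(1,-\alpha).$$
These two directions are independent, so compatible first-link errors exist, and
$$Y=\begin{pmatrix}1&1-\alpha\\ \alpha&1\end{pmatrix}V.$$
Substituting this motion into the transfer relation shows that the spectral compression of $\Phi'(0)$ to translations is minus this matrix. The matrix has eigenvalues $1\pm\iota\sqrt3/2$. By first-order perturbation theory, $\Phi(\iota\xi)$ has an eigenvalue of modulus
$$1+\frac{\sqrt3}2|\xi|+o(\xi)\qquad\text{as }\xi\to0.$$
A suitable slow sinusoidal motion of the seeds is thus amplified exponentially along the linearized strip, so (S2) fails. Under (5)–(7), the same strips are scalable.

## VI. Conclusions

For planar triangulated formations with bounded local geometry, one locally computable index decides whether merging can go on indefinitely without loss of accuracy and string stability. When the index is bounded, a memoryless law with $2n-2$ links is sufficient. For uniformly dense swarms in increasingly thick regions, such formations exist exactly when the two sensor types are mixed at a bounded scale.

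The estimates concern link errors and small perturbations of single-integrator agents. With sensor errors, the steady-state bound is independent of size, but the transient bound contains the factor $\sqrt H$. Interconnection merging, merging onto unlinked pairs and three-dimensional formations are not covered.
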